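# Sparse Regression with Random Signs: An optimal polynomial-time algorithm for arbitrary feature magnitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exhaustive methods learn an $s$-sparse linear model in $d$ dimensions from about $s\log d$ observations, with almost no conditions on the design. Known polynomial-time methods need moment or curvature conditions, or pay a polynomial in the signal-to-noise ratio. We close this gap for designs whose entries have random signs. The magnitudes may be chosen by an adaptive adversary who knows the target, and the noise needs neither moments nor symmetry. Our algorithm, Normalized Median Weights, keeps one distribution per coefficient, scales each observation by the uncertainty of these distributions, and outputs their medians. Its cumulative truncated squared error over $n$ rounds is $O(s\log(dn\rho/s))$, where $\rho$ is the signal-to-noise ratio. A matching lower bound holds for all learners when $s\le d^{0.9}$ and $n$ is large enough. As a consequence, a sparse integer vector with entries bounded by $N$ is recovered exactly from $O(s\log(edN/s))$ sign-symmetric measurements, provided only that each feature is nonzero with constant probability. A variant handles dependent and biased signs.

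## 1 INTRODUCTION

In sparse linear regression one observes $y_t=\langle a_t,\theta\rangle+\varepsilon_t$, where $\theta\in\mathbb R^d$ has at most $s$ nonzero entries. Best subset selection and exponential weighting pay roughly $s\log d$ for not knowing $\theta$, whatever the design. Efficient methods are sensitive to the design. Features that are heavy-tailed, rarely active, or large at the same time can invalidate their guarantees.

Lecué and Mendelson (2017) quantified this contrast in the noiseless case. They showed that $\ell_0$-minimization needs only $O(s\log(ed/s))$ measurements if every nonzero sparse linear form is nonzero with constant probability. Basis pursuit needs nearly $\log d$ moments to do the same. They call the difference the price of convex relaxation. Must every polynomial-time method pay it?

Some condition on the design is unavoidable, because finding a sparse fit is hard in the worst case (Zhang et al., 2014; Foster et al., 2015). We show that random signs are enough. The magnitudes can be dependent, heavy-tailed, zero or adversarial. In this model we obtain three results.

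1. A polynomial-time online algorithm has cumulative error of the order of the description length of $\theta$ (Theorem 1). For sparse targets this is minimax optimal up to a constant (Corollary 2 and Theorem 6).
2. For independent observations, the same algorithm gives fast prediction and estimation rates. It recovers integer signals exactly with no condition on the tails (Corollary 3).
3. If the signs only have a nondegenerate second moment matrix given the magnitudes, exact recovery still needs only $\mathrm{poly}(s,\log d,\log N)$ observations (Theorem 4).

To our knowledge, no earlier polynomial-time method has near-linear dependence on $s$ and logarithmic dependence on the range of the data for all sign-symmetric designs.

**Related Works** Earlier results fall into four groups.

(1) *Exhaustive methods.* Penalized subset selection and exponential weighting satisfy sparsity oracle inequalities without eigenvalue conditions (Bunea et al., 2007; Dalalyan and Tsybakov, 2008). Gerchinovitz (2013) proved online versions for arbitrary sequences. These are the closest statistical benchmarks for Theorem 1. No general polynomial-time implementation is known.

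(2) *Convex programs under weak moments.* The results of Lecué and Mendelson (2017) and Dirksen et al. (2018) use a logarithmic number of moments. Oliveira (2016) obtains restricted eigenvalues after column normalization under a fourth-moment equivalence. Mendelson (2018) shows the limits of column normalization, and Fu et al. (2026) study restricted eigenvalues under heavy tails. Noise that is small only on an $\alpha$ fraction of observations is treated by d'Orsi et al. (2021), for well-spread designs with restricted eigenvalues. Their factor $\alpha^{-2}$ also appears in our bounds.

(3) *Other tractable models.* Kelner et al. (2023) allow adversarial rows alongside a well-conditioned submatrix. Kelner et al. (2024) rescale the columns of certain ill-conditioned Gaussian designs. Chandrasekaran et al. (2025) allow a worst-case design when the support of $\theta$ is random. Here the support is arbitrary and each entry has its own adversarial scale.

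(4) *Efficient online methods.* The bounds of Kivinen and Warmuth (1997) and Gaillard and Wintenberger (2018) depend polynomially on the range of the data or on a curvature constant.

We use several ideas from earlier work. Maintaining a tractable approximate posterior is standard in online Bayesian learning (Opper, 1998). Coordinatewise weights with a quadratic correction appear in Koolen and van Erven (2015). One update in Section 3 is the promotion step of Winnow (Littlestone, 1988). Normalizing each observation to bound its influence, while preserving sign symmetry, is used in spherical PCA and SVD (Locantore et al., 1999; Han et al., 2024). Part (ii) of Lemma 9 adapts the Khintchine argument for threshold functions (Gotsman and Linial, 1994).

## 2 PROPOSED ALGORITHM: Normalized Median Weights

**Background** Write $\circ$ for the entrywise product and $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants. Put
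$$\kappa(z)=\max\{-1,\min\{1,z\}\},\qquad \ell(z)=\min\{1,z^2\},\qquad \psi(z)=6\kappa(z/6).$$

Fix $\theta\in\mathbb R^d$. In round $t=1,\dots,n$, the learner outputs an estimate $m_t\in\mathbb R^d$. It then observes a noise level $\nu_t>0$ and
$$a_t=\xi_t\circ w_t,\qquad y_t=\langle a_t,\theta\rangle+\varepsilon_t,$$
where $w_t\in[0,\infty)^d$ and $\xi_t\in\{-1,1\}^d$. Let $\mathcal F_t$ be generated by all earlier rounds together with $w_t$ and $\nu_t$. We assume the following, for a known $\alpha\in(0,1]$.

- **(A1)** Given $\mathcal F_t$ and $\varepsilon_t$, the vector $\xi_t$ is uniform on $\{-1,1\}^d$.
- **(A2)** $\mathbb P(|\varepsilon_t|\le\nu_t\mid\mathcal F_t)\ge\alpha$.

The magnitudes and the noise may otherwise depend on $\theta$ and on the past in any way. Examples include centered Gaussian entries with arbitrary dependent random variances, and spherical designs with any radial law. Another is a factorial experiment with randomized treatment signs and uncontrolled exposures.

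We measure error by
$$L_t=\ell\big(\|w_t\circ(m_t-\theta)\|/\nu_t\big).$$
By (A1) and Jensen's inequality,
$$\mathbb E\big[\ell(\langle a_t,m_t-\theta\rangle/\nu_t)\mid\mathcal F_t\big]\le L_t. \tag{1}$$
Thus $L_t$ controls both the squared prediction error below the noise level and the probability of exceeding that level. Some truncation is necessary, since a relevant feature can make its first appearance with an enormous magnitude.

**Motivation** Exponential weighting keeps a distribution on all sparse vectors. We keep only $d$ univariate distributions $\pi_1,\dots,\pi_d$. To update them simultaneously, we must bound the total effect of one observation. We therefore scale each row so that the uncertainty of the $\pi_j$ along it is at most one, and clip each coordinate's contribution.

On a general design, clipping can reverse the direction of progress. Random signs prevent this. If a residual has the form $r=\sum_j\xi_jh_j+e$, then $\mathbb E[\psi(r)\xi_j]$ has the sign of $h_j$, however large the other terms are. Each coordinate is pushed the right way on average, so its contribution can be clipped separately. For this argument the row scale must be independent of the current signs. We compute it from the magnitudes, without using the response.

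**Algorithm** Each $\pi_j$ has finite support. We write $\mathbb E_j$ for expectation over $u\sim\pi_j$. The median of $\pi_j$ is the smallest $m$ with $\pi_j(u\le m)\ge1/2$.

> **Algorithm 1: Normalized Median Weights (NMW)**
>
> **Input:** initial distributions $\pi_j=\pi_j^0$, horizon $n$, and $\eta=\alpha/2000$.
>
> In each round, with the index $t$ omitted:
>
> 1. Output $m$, where $m_j$ is the median of $\pi_j$. Observe $a=\xi\circ w$, $y$ and $\nu$.
> 2. Let $\sigma$ be the smallest element of $\{\nu,2\nu,4\nu,\dots\}$ such that
> $$P(\sigma):=\sum_j\mathbb E_j\,\ell\big(w_j(u-m_j)/\sigma\big)\le1.$$
> 3. Put $b_j(u)=\kappa(w_j(u-m_j)/\sigma)$. Let $\mu_j$ be $\mathbb E_jb_j$ rounded toward zero to a multiple of $1/(dn)$. Put $g_j(u)=b_j(u)-\mu_j$.
> 4. Compute $r=(y-\langle a,m\rangle)/\sigma-\langle\xi,\mu\rangle$.
> 5. Put $v_j(u)=\eta\big\{\psi(r)\,\xi_jg_j(u)-\tfrac14\mathbf 1(|r|\le3)\,g_j(u)^2\big\}$.
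> 6. Multiply $\pi_j(u)$ by $1+v_j(u)+v_j(u)^2$ and renormalize.

The first term in Step 5 shifts $\pi_j$ toward the target. The second concentrates it when the residual is small. If $w_j=0$, then $g_j$ and $\mu_j$ vanish, so the unobserved sign $\xi_j$ is not needed.

For sparse targets we use the *grid prior* with range $R$ and resolution $N\in\mathbb N$:
$$\pi_j^0(0)=1-\frac{s}{2d},\qquad \pi_j^0\Big(\frac{kR}{N}\Big)=\frac{s}{4dN}\quad(k=\pm1,\dots,\pm N).$$
Throughout,
$$\Lambda=s\log(4eNd/s).$$

**Computational Complexity** With the grid prior and rational inputs, Algorithm 1 runs in time polynomial in $n$, $d$, $\log N$ and the bit length of the input. The grid is never enumerated, because the weights are piecewise polynomials that can be summed exactly. Appendix B gives the details.

**Statistical Accuracy** Our main result holds for every product prior.

**Theorem 1.** *Assume (A1) and (A2). For every $\theta\in\mathbb R^d$, and every $\theta^\circ$ with $\pi_j^0(\theta_j^\circ)>0$ for all $j$, Algorithm 1 satisfies*
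$$\sum_{t=1}^n\mathbb E L_t\le\frac{C}{\alpha^2}\Bigg\{1+\sum_{j=1}^d\log\frac1{\pi_j^0(\theta_j^\circ)}+\sum_{t=1}^n\sum_{j=1}^d\mathbb E\,\ell\Big(\frac{w_{tj}(\theta_j-\theta_j^\circ)}{\nu_t}\Big)\Bigg\}.$$

**Corollary 2.** *Assume (A1) and (A2). Let $\theta$ be $s$-sparse with $\|\theta\|_\infty\le R$, and use the grid prior. Then $\sum_t\mathbb EL_t\le C\Lambda/\alpha^2$ in each of the following cases.*

*(i) The entries of $\theta$ lie on the grid.*

*(ii) $\nu_t=\nu$ for all $t$, and $N=\lceil RW\sqrt n/\nu\rceil$, where $W>0$ satisfies $\sum_t\mathbb P(w_{tj}>W)\le1$ for each $j$ in the support of $\theta$.*

In (i) the magnitudes do not enter the bound. In (ii) they enter only through $\log W$, and the $d-s$ irrelevant features are unrestricted.

## 3 EXTENSIONS TO ESTIMATION AND EXACT RECOVERY

**Independent Observations** Call $(X,\varepsilon)\in\mathbb R^d\times\mathbb R$ *sign-symmetric* if its law is unchanged when any coordinate of $X$ is negated. Suppose that $(a_t,\varepsilon_t)$ are independent copies of such a pair. Run Algorithm 1, and let $\hat\theta$ be chosen uniformly from $m_1,\dots,m_n$.

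**Corollary 3.** *Let $\theta$ be $s$-sparse with $\|\theta\|_\infty\le R$.*

*(i) Suppose that $\mathbb P(|\varepsilon|\le\nu\mid X)\ge\alpha$, and that $\mathbb P(|X_j|>W)\le1/n$ for each $j$ in the support of $\theta$. With $N=\lceil RW\sqrt n/\nu\rceil$ and a fresh $X$,*
$$\mathbb E\min\{\nu^2,\langle X,\hat\theta-\theta\rangle^2\}\le\frac{C\nu^2\Lambda}{\alpha^2n}.$$

*(ii) If also $\mathbb P(|X_j|\ge\tau)\ge\beta$ for all $j$, then*
$$\mathbb E\min\{\nu^2,\tau^2\|\hat\theta-\theta\|^2\}\le\frac{C\nu^2\Lambda}{\alpha^2\beta n}.$$

*(iii) Suppose instead that $\varepsilon=0$, $\theta\in\mathbb Z^d$, $R=N$, and $\mathbb P(X_j\ne0)\ge\beta$ for all $j$. Take $\alpha=1$, and let $\nu_t$ be the smallest nonzero entry of $w_t$, or $1$ if $w_t=0$. Then*
$$\mathbb P(\hat\theta\ne\theta)\le\frac{C\Lambda}{\beta n}.$$

If the relevant features have a bounded moment of any fixed positive order, then $\log W=O(\log n)$ in (i). Part (iii) has no tail condition. Its hypothesis $\mathbb P(X_j\ne0)\ge\beta$ is the weak small-ball condition of Lecué and Mendelson (2017), imposed only on coordinate vectors. For constant $\beta$ and $N$ polynomial in $d/s$, it gives the same order of measurements as their Theorem D on $\ell_0$-minimization. Their theorem is uniform over real sparse vectors, whereas (iii) concerns a fixed integer vector. A majority vote over $O(\log(1/\delta))$ independent runs reduces the failure probability from $1/4$ to $\delta$.

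**Dependent Signs** Logarithmic dependence on $d$ does not require symmetry. Replace (A1) by the following condition, for a known $\lambda\in(0,1]$.

- **(A1′)** $\mathbb E[\xi_t\xi_t^T\mid\mathcal F_t]\succeq\lambda I$.

Consider the noiseless integer setting, with the prior and $\nu_t$ of Corollary 3(iii). In Step 2, replace the condition on $\sigma$ by
$$P_1(\sigma):=\sum_j\mathbb E_j\big|\kappa(w_j(u-m_j)/\sigma)\big|\le\lambda/16.$$
In Step 5, put $k=s+\lceil2\sum_j(1-\pi_j(0))\rceil$ and $\eta=1/(128k^2)$, and use
$$v_j(u)=\begin{cases}\tfrac12\max\{0,\ \mathrm{sign}(r)\,\xi_jb_j(u)\},&|r|>\lambda/4,\\[2pt] \eta\{r\xi_jg_j(u)-\tfrac\lambda2g_j(u)^2\},&|r|\le\lambda/4.\end{cases}\tag{2}$$

**Theorem 4.** *Assume (A1′) and $\varepsilon_t=0$. Let $\theta\in\mathbb Z^d$ be $s$-sparse with $\|\theta\|_\infty\le N$. With probability at least $4/5$, the modified algorithm has $\langle a_t,m_t\rangle\ne y_t$ in at most $C\Lambda^4/\lambda^3$ rounds. If the rows are i.i.d. and $\mathbb P(a_{tj}\ne0)\ge\beta$ for all $j$, then*
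$$\mathbb P(\hat\theta\ne\theta)\le\frac1{10}+\frac{C\Lambda^4}{\lambda^3\beta n}.$$

## 4 OPTIMALITY OF NMW

We first show that sign symmetry does not rescue basis pursuit, even for a fixed signal and after normalization. Let $A$ have rows $a_1,\dots,a_n$. Weighted basis pursuit minimizes $\sum_j\omega_j|z_j|$ subject to $Az=A\theta$. We consider three choices of $\omega$: equal weights, the column norms of $A$, and the column norms after every row is scaled to unit length.

**Proposition 5.** *Let $n\ge2$, $d\ge4n+2$ and $\theta=(1,1,0,\dots,0)$. There is a sign-symmetric $X$, with $|X_j|\ge1$ for all $j$, such that the following holds for $n$ i.i.d. rows with probability at least $1/(4e)$. For each of the three weightings, $\theta$ is not a minimizer.*

On the same distribution, Corollary 3(iii) recovers $\theta$ from $O(\log d)$ rows.

The next result applies to all learners. They may be randomized, use unlimited computation, and predict any number $\hat y_t$ after seeing $a_t$.

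**Theorem 6.** *Let $d\ge2s$, $\rho=RW/\nu\ge1$ and $\lfloor n/s\rfloor\ge2\log_2(d\rho/s)$. For every learner there are an $s$-sparse $\theta$ with $\|\theta\|_\infty\le R$, and an environment satisfying (A1) and (A2) with $\alpha=1/2$, $\nu_t=\nu$ and $w_{tj}\le W$, such that*
$$\sum_{t=1}^n\mathbb E\,\ell\Big(\frac{\hat y_t-\langle a_t,\theta\rangle}{\nu}\Big)\ge c\,s\log\frac{dn\rho}{s^2}.$$

By (1) and Corollary 2(ii), NMW attains $Cs\log(dn\rho/s)$ on this class. If $s\le d^{0.9}$, then $\log s\le9\log(d/s)$, and the two bounds have the same order. In that range the minimax error is $\Theta(s\log(dn\rho/s))$, and it is attained in polynomial time. In particular, the logarithmic dependence on the range cannot be removed from the online problem.

## 5 CONCLUSIONS AND FUTURE WORKS

With random signs, online sparse regression under truncated squared loss has no gap between its statistical and polynomial-time rates in the range of Theorem 6 with $s\le d^{0.9}$. Adversarial magnitudes alone do not make the problem hard.

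Several questions remain. Our guarantees are for each fixed target. For independent noiseless observations, we do not know whether the term $s\log N$ can be removed while keeping near-linear dependence on $s$. We have no reason to believe that the exponent in Theorem 4 is sharp. Finally, the algorithm needs a bound on a quantile of the noise, and we have not optimized its constants or evaluated it numerically.

## Appendix

### A TECHNICAL DETAILS

#### A.1 Three Lemmas

Let $\pi_{tj}$ be the distributions at the start of round $t$, and define
$$\Phi_t=\sum_j\log\frac1{\pi_{tj}(\theta_j^\circ)}\ge0.$$

**Lemma 7.** *If $|v_j(u)|\le1$ for all $j$ and $u$, then*
$$\Phi_t-\Phi_{t+1}\ge\sum_j\big\{v_j(\theta_j^\circ)-\mathbb E_jv_j-\mathbb E_jv_j^2\big\}.$$

*Proof.* Coordinate $j$ contributes
$$\log\{1+v_j(\theta_j^\circ)+v_j(\theta_j^\circ)^2\}-\log\{1+\mathbb E_jv_j+\mathbb E_jv_j^2\}.$$
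Use $e^v\le1+v+v^2$ for $|v|\le1$ in the first term, and $\log(1+z)\le z$ in the second. ∎

**Lemma 8.** *For any $\sigma>0$, the quantities in Step 3 satisfy*
$$|\mu_j|\le\tfrac12,\qquad \mu_j^2\le\tfrac12\mathbb E_jb_j^2,\qquad |\mathbb E_jg_j|\le\tfrac1{dn},\qquad \tfrac12\mathbb E_jb_j^2\le\mathbb E_jg_j^2\le\mathbb E_jb_j^2.$$

*Proof.* Since $m_j$ is a median, each of the events $\{b_j>0\}$ and $\{b_j<0\}$ has probability at most $1/2$. Using $|b_j|\le1$ and Cauchy–Schwarz,
$$|\mu_j|\le|\mathbb E_jb_j|\le\max\{\mathbb E_j(b_j)_+,\mathbb E_j(b_j)_-\}\le\min\Big\{\tfrac12,\ \big(\tfrac12\mathbb E_jb_j^2\big)^{1/2}\Big\}.$$
This proves the first two claims. It also gives $\mathbb E_jg_j^2\ge\mathbb E_jb_j^2-(\mathbb E_jb_j)^2\ge\frac12\mathbb E_jb_j^2$.

The third claim is the rounding error. Finally, $\mu_j$ lies between $0$ and $\mathbb E_jb_j$, so
$$\mathbb E_jg_j^2=\mathbb E_jb_j^2-\mu_j(2\mathbb E_jb_j-\mu_j)\le\mathbb E_jb_j^2.\qquad∎$$

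The next lemma shows that the first term of Step 5 pays for any harm that the second term does to the target.

**Lemma 9.** *Let $h,g\in\mathbb R^d$ satisfy*
$$h_jg_j\ge0,\qquad \min\{|h_j|,\tfrac12\}\le|g_j|\le\min\{|h_j|,\tfrac32\}.\tag{3}$$
*Let $e\in\mathbb R$, let $\xi$ be uniform on $\{-1,1\}^d$, and put $r=\langle\xi,h\rangle+e$. Define*
$$\chi_j=\mathbb E[\psi(r)\xi_j],\qquad G=\langle\chi,g\rangle,\qquad J=\mathbb P(|r|\le3),\qquad M=\min\{1,\|h\|^2\}.$$

*(i) For every $e$, we have $G\ge J\|g\|^2$ and $G\ge\|\chi\|^2/12$.*

*(ii) If $|e|\le1$, then $G\ge2M/5$ and $J\ge1-M$.*

*Proof.* Flipping $\xi_j$ preserves the law of $\xi$, so
$$\chi_j=\tfrac12\mathbb E\big[\xi_j\{\psi(r)-\psi(r-2\xi_jh_j)\}\big].$$
Since $\psi$ is nondecreasing, the integrand is zero or has the sign of $h_j$. Its absolute value is at most $\min\{2|h_j|,12\}$. When $|r|\le3$, it is at least $\min\{2|h_j|,3\}$, because $\psi$ is the identity on $[-6,6]$. By (3),
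$$J|g_j|\le|\chi_j|\le\min\{|h_j|,6\}\le12|g_j|.$$
As $G=\sum_j|\chi_j||g_j|$, part (i) follows.

Part (ii) is immediate if $h=0$. Otherwise put $S=\langle\xi,h\rangle$ and $Z=S/\|h\|$. By the symmetry of $S$ and the bound $|e|\le1$,
$$\begin{aligned}
\langle\chi,h\rangle&=\tfrac12\mathbb E\big[|S|\{\psi(e+|S|)-\psi(e-|S|)\}\big]\\
&\ge\mathbb E\big[|S|\min\{|S|,5\}\big]\\
&\ge\|h\|\min\{1,\|h\|\}\ \mathbb E\big[|Z|\min\{|Z|,5\}\big].
\end{aligned}$$
We have $|Z|\min\{|Z|,5\}\ge Z^2-Z^4/25$, with $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$. The last expectation is therefore at least $22/25$.

Condition (3) gives $|g_j|\ge|h_j|/(2\max\{1,\|h\|\})$. Hence
$$G\ge\frac{\langle\chi,h\rangle}{2\max\{1,\|h\|\}}\ge\frac{11}{25}M\ge\frac25M.$$
Finally, $J\ge\mathbb P(|S|\le2)\ge\max\{0,1-\|h\|^2/4\}\ge1-M$. ∎

#### A.2 Proof of Theorem 1

Fix a round and omit its index. The quantities $m,\sigma,\mu$ and the functions $b_j,g_j$ are $\mathcal F_t$-measurable. Write $P=P(\sigma)=\sum_j\mathbb E_jb_j^2\le1$, and define
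$$h_j=\frac{w_j(\theta_j-m_j)}\sigma-\mu_j,\qquad g_j^*=g_j(\theta_j),\qquad D=\sum_j\ell\Big(\frac{w_j(\theta_j-\theta_j^\circ)}\nu\Big).$$
Then $r=\langle\xi,h\rangle+\varepsilon/\sigma$.

The number $g_j^*=\kappa(h_j+\mu_j)-\mu_j$ equals $h_j$ clipped to $[-1-\mu_j,1-\mu_j]$. Since $|\mu_j|\le1/2$, the pair $(h,g^*)$ satisfies (3). Condition on $\mathcal F_t$ and $\varepsilon$. By (A1), Lemma 9 applies with $e=\varepsilon/\sigma$. We use its notation $\chi,G,J,M$.

*Step 1: the normalizing terms.* Since $|g_j|\le3/2$, we have $|v_j|\le7\eta|g_j|\le1$. Lemma 8 gives
$$\sum_j\mathbb E_jv_j\le\frac{6\eta}n-\frac\eta8\mathbf 1(|r|\le3)P,\qquad \sum_j\mathbb E_jv_j^2\le49\eta^2P.\tag{4}$$

*Step 2: the comparator.* Put $\Delta_j=g_j(\theta_j^\circ)-g_j^*$. Then $|\Delta_j|\le\min\{2,w_j|\theta_j-\theta_j^\circ|/\sigma\}$. As $\sigma\ge\nu$, this gives $\|\Delta\|^2\le4D$. Averaging over the signs,
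$$\begin{aligned}
\frac1\eta\,\mathbb E_\xi\sum_jv_j(\theta_j^\circ)&=G+\langle\chi,\Delta\rangle-\frac J4\|g^*+\Delta\|^2\\
&\ge G-\frac{\|\chi\|^2}{48}-12\|\Delta\|^2-\frac J2\|g^*\|^2-\frac12\|\Delta\|^2\\
&\ge\frac G4-50D.
\end{aligned}\tag{5}$$
The last line uses Lemma 9(i).

*Step 3: the expected progress.* Lemma 7, (4) and (5) yield
$$\mathbb E[\Phi_t-\Phi_{t+1}\mid\mathcal F_t,\varepsilon]\ge\eta\Big\{\frac G4+\frac{JP}8-49\eta P-50D-\frac6n\Big\}.$$
The sum $G/4+JP/8$ is nonnegative for every $\varepsilon$. If $|\varepsilon|\le\nu$, then $|e|\le1$. In that case Lemma 9(ii) and $P\le1$ give
$$\frac G4+\frac{JP}8\ge\frac M{10}+\frac{(1-M)P}{20}\ge\frac{M+P}{20}.$$
Both $M$ and $P$ are $\mathcal F_t$-measurable. By (A2) and $49\eta\le\alpha/40$,
$$\mathbb E[\Phi_t-\Phi_{t+1}\mid\mathcal F_t]\ge\eta\Big\{\frac{\alpha(M+P)}{40}-50D-\frac6n\Big\}.\tag{6}$$

*Step 4: comparison with the loss.* We claim that $L_t\le4(M+P)$. If $\sigma>\nu$, minimality gives $1<P(\sigma/2)\le4P$, which proves the claim. If $\sigma=\nu$, then $\|\mu\|^2\le P/2$ gives
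$$L_t=\min\{1,\|h+\mu\|^2\}\le2M+P.$$

Sum (6) over $t$, writing $D_t$ for $D$, and use $\Phi_{n+1}\ge0$. We obtain
$$\sum_t\mathbb EL_t\le\frac{160}\alpha\Big\{\frac{2000\,\Phi_1}\alpha+50\sum_t\mathbb ED_t+6\Big\}.\qquad∎$$

#### A.3 Proofs of Corollaries 2 and 3

*Corollary 2.* Let $\theta^\circ$ be a nearest grid vector to $\theta$. It vanishes outside the support of $\theta$. Since $-\log(1-z)\le2z$ on $[0,1/2]$,
$$\Phi_1\le-d\log\Big(1-\frac s{2d}\Big)+s\log\frac{4dN}s\le\Lambda.$$
In case (i), the last sum in Theorem 1 vanishes. In case (ii), a term of this sum vanishes off the support and is at most $1/n+\mathbb P(w_{tj}>W)$ on it. The sum is therefore at most $2s$. Both claims follow because $\Lambda\ge s\ge1$. ∎

*Corollary 3.* Let $|X|$ be the vector of magnitudes. By sign symmetry, $(X,\varepsilon)$ has the law of $(\xi\circ|X|,\varepsilon)$, where $\xi$ is uniform and independent of $(|X|,\varepsilon)$. Thus (A1) and (A2) hold. The estimate $m_t$ is independent of row $t$, so (i) follows from (1) and Corollary 2(ii).

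For (ii), fix $z\ne0$ and put
$$F=\|z\|^{-2}\sum_jz_j^2\,\mathbf 1(|X_j|\ge\tau).$$
Then $0\le F\le1$, $\mathbb EF\ge\beta$, and $\ell(\|X\circ z\|/\nu)\ge F\,\ell(\tau\|z\|/\nu)$. Apply this conditionally with $z=m_t-\theta$, sum over $t$, and use Corollary 2(ii).

For (iii), the vector $m_t-\theta$ is integral. The choice of $\nu_t$ therefore gives $L_t=\mathbf 1\{w_t\circ(m_t-\theta)\ne0\}$. By independence, $\mathbb EL_t\ge\beta\,\mathbb P(m_t\ne\theta)$. Now apply Corollary 2(i). ∎

#### A.4 Proof of Theorem 4

Take $\theta^\circ=\theta$, so that $\Phi_1\le\Lambda$. Fix a round and condition on $\mathcal F_t$. Put
$$p=\frac\lambda{16},\qquad z=\frac{w\circ(\theta-m)}\sigma,\qquad h=z-\mu,\qquad V=\sum_j\mathbb E_jg_j^2,\qquad \Gamma=\Phi_t-\Phi_{t+1}.$$
Again write $g_j^*=g_j(\theta_j)$. We have $r=\langle\xi,h\rangle$, $\|\mu\|_1\le p$ and $V\le p$.

If $m_j\ne0$, then $\pi_j(0)\le1/2$. It follows that $z$ has at most $k$ nonzero entries and that $\sum_j\pi_j(u\ne m_j)\le k$. By Cauchy–Schwarz and Lemma 8,
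$$P_1(\sigma)^2\le k\sum_j\mathbb E_jb_j^2\le2kV.\tag{7}$$
Off the support of $\theta$, we use $1-\pi_j(0)\le\log(1/\pi_j(0))$ to obtain
$$k\le4s+2\Phi_t.\tag{8}$$

*The two updates.* Suppose that $|r|>4p$. Then $\mathrm{sign}(r)\langle\xi,z\rangle\ge3|r|/4$. By subadditivity of $\min\{1,\cdot\}$ on $[0,\infty)$,
$$\sum_jv_j(\theta_j)\ge\tfrac38\min\{1,|r|\}.$$
Also $\sum_j\mathbb E_j(v_j+v_j^2)\le3p/4\le\frac3{16}\min\{1,|r|\}$. Lemma 7 gives
$$\Gamma\ge\tfrac16\min\{1,|r|\}\qquad\text{if }|r|>4p.\tag{9}$$

If $|r|\le4p$, then $|v_j|\le\eta\lambda|g_j|\le1$. Lemmas 7 and 8, with $\eta\lambda\le1/4$, give
$$\Gamma\ge\eta\Big\{r\langle\xi,g^*\rangle-\frac\lambda2\|g^*\|^2+\frac{\lambda V}4\Big\}-\frac1n\qquad\text{if }|r|\le4p.\tag{10}$$

We claim that
$$\mathbb E[\Gamma\mid\mathcal F_t]\ge\frac{c\lambda^3}{k^3}\,\mathbf 1(z\ne0)-\frac1n.\tag{11}$$

*Case 1: $\|z\|_\infty\le1$.* Here $g^*=h$ and $|r|\le2k$. When $|r|>4p$, we have
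$$\eta(r^2+\lambda V/4)\le5k^2\eta\min\{1,|r|\}\le\Gamma$$
by (9). So the inequality in (10) holds for every value of $r$. Condition (A1′) gives $\mathbb E[r^2\mid\mathcal F_t]\ge\lambda\|h\|^2$, and therefore
$$\mathbb E[\Gamma\mid\mathcal F_t]\ge\eta\lambda\Big(\frac{\|h\|^2}2+\frac V4\Big)-\frac1n.$$
If $\sigma>\nu$, then $p<P_1(\sigma/2)\le2P_1(\sigma)$, and (7) gives $V\ge p^2/(8k)$. If $\sigma=\nu$ and $z\ne0$, integrality gives $\|z\|\ge1$, so $\|h\|\ge15/16$. This proves (11) in Case 1.

*Case 2: $\|z\|_\infty>1$.* Now $\|h\|\ge\frac{15}{16}\|z\|$ and $|r|\le2\sqrt k\|z\|$. Hence $\min\{1,|r|\}\ge r^2/(4k\|z\|^2)$. By (A1′),
$$\mathbb E\big[r^2\mathbf 1(|r|>4p)\mid\mathcal F_t\big]\ge\lambda\|h\|^2-\frac{\lambda^2}{16}\ge\frac34\lambda\|z\|^2.$$
By (9), the event $\{|r|>4p\}$ contributes at least $\lambda/(32k)$ to the expectation of $\Gamma$.

We also have $\|g^*\|_1\le2k$ and $\|g^*\|^2\le3k$. On the complementary event, (10) therefore gives
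$$\Gamma\ge-2\eta\lambda k-\frac1n=-\frac\lambda{64k}-\frac1n.$$
This proves (11) in Case 2.

*Conclusion.* By (11), $Y_t=\Phi_t+(n+1-t)/n$ is a nonnegative supermartingale, with $Y_1\le2\Lambda$. Let $T$ be the first $t\le n$ with $Y_t>20\Lambda$, and set $T=n+1$ if there is none. The maximal inequality gives $\mathbb P(T\le n)\le1/10$.

For $t<T$, (8) gives $k\le44\Lambda$. Summing (11) up to $T$ yields
$$\mathbb E\sum_{t<T}\mathbf 1\{w_t\circ(m_t-\theta)\ne0\}\le C\Lambda^4/\lambda^3.\tag{12}$$
Markov's inequality proves the first assertion.

For i.i.d. rows, both $m_t$ and the event $\{t<T\}$ are determined by earlier rows. The left side of (12) is then at least $\beta\sum_t\mathbb P(t<T,\ m_t\ne\theta)$. Dividing by $\beta n$ and adding $\mathbb P(T\le n)$ proves the second assertion. ∎

#### A.5 Proof of Proposition 5

For $H\ge1$, let
$$X=\xi\circ(H^B,H^B,H,\dots,H),$$
where $\xi$ is uniform and $B$ is an independent Bernoulli$(1/n)$ variable. Consider the event that the following three conditions hold.

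1. Exactly one row has $B=1$. This has probability at least $1/e$.
2. The first two signs of that row are opposite. This has conditional probability $1/2$.
3. The last $d-2$ columns span $\mathbb R^n$.

The third condition is independent of the first two. A uniform sign vector lies in a fixed proper subspace with probability at most $1/2$. The expected number of columns needed to span is thus at most $2n$. Since $d-2\ge4n$, the third condition has probability at least $1/2$.

On this event $A\theta\in\{0,\pm2\}^n$. So $A\theta=Az$ for some $z$ supported on the last $d-2$ coordinates. There are finitely many sign patterns, and hence we can take $\|z\|_1\le K/H$, where $K$ depends only on $n$ and $d$.

All column norms lie in $[H,H\sqrt n]$, and all row norms lie in $[H,H\sqrt d]$. Each of the three weightings therefore satisfies $\max_j\omega_j\le\sqrt{nd}\,\min_j\omega_j$. For $H>K\sqrt{nd}$, the vector $z$ has a smaller objective value than $\theta$. ∎

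#### A.6 Proof of Theorem 6

Put $T=\lfloor n/s\rfloor$. We give two random constructions, each with $s$ stages of $T$ rounds. Unused rounds have $w=0$. A lower bound averaged over $\theta$ also holds for some fixed $\theta$.

*Unknown locations.* Take zero noise and $s$ disjoint blocks of $K=\lfloor d/s\rfloor\ge2$ coordinates. Independently in each block, one uniformly chosen coefficient equals $R$ and the others vanish. Each stage uses one block.

Let $Q$ be the set of positions in that block consistent with the past. The true position is conditionally uniform on $Q$. Put magnitude $W$ on $\lfloor|Q|/2\rfloor$ elements of $Q$, and zero elsewhere.

Suppose that $|Q|\ge2$. Given the past and the current row, the response is zero with probability at least $1/2$. It has absolute value $RW\ge\nu$ with probability at least $1/3$. Considering separately $|\hat y|\ge\nu/2$ and $|\hat y|<\nu/2$, we see that the expected loss is at least $1/12$.

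For fixed signs, the first $i$ responses of a stage take at most $3^i$ values. Hence $\mathbb P(|Q|=1)\le3^i/K$ after $i$ rounds. Each of the first $1+\lfloor\log_3(K/2)\rfloor\le T$ rounds therefore has expected loss at least $1/24$. The total is at least
$$c\,s\log(d/s).\tag{13}$$

*Unknown values.* Let $\theta_1,\dots,\theta_s$ be independent and uniform on $[-R,R]$, and let the other coefficients vanish. Take independent $N(0,\nu^2)$ noise, which satisfies (A2) with $\alpha=1/2$. In round $i$ of stage $j$, only coordinate $j$ is active, with magnitude
$$q_i=\min\{W,2^{i-1}\nu/R\}.$$
Put $I_i=\sum_{l\le i}q_l^2$ and $\delta_i=\nu/\sqrt{I_i}$. Since $q_1=\nu/R$, we have $\delta_i\le R$.

Fix all signs and the other coefficients. Compare $\theta_j=z$ with $\theta_j=z+\delta_i$, for $z\in[-R,0]$. The two laws of the earlier responses have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

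The two current means differ by $q_i\delta_i\le\nu$. For any prediction, the two losses thus sum to at least $q_i^2/(4I_i)$, and the two risks sum to at least $q_i^2/(8I_i)$. Integrating over $z\in[-R,0]$ shows that the Bayes risk of this round is at least $q_i^2/(32I_i)$.

For $i\ge2$ we have $q_i\le2q_{i-1}$, so $I_i\le5I_{i-1}$. Consequently,
$$\sum_{i=1}^T\frac{q_i^2}{I_i}\ge1+\frac15\sum_{i=2}^T\frac{I_i-I_{i-1}}{I_{i-1}}\ge1+\frac15\log\frac{I_T}{I_1}.$$
The hypothesis gives $T\ge2(1+\log_2\rho)$, so at least $T/2$ of the $q_i$ equal $W$. Hence $I_T/I_1\ge T\rho^2/2$. The total loss is at least
$$c\,s\log(n\rho/s).\tag{14}$$
The larger of (13) and (14) is at least their average, which proves the theorem. ∎

### B COMPUTATIONAL COMPLEXITY

Assume that the observations and parameters are rational, and use the grid prior. Step 2 stops once $\sigma\ge2R\|w\|$, so it tries polynomially many scales.

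Each $m_j$ is a grid point, and each $\mu_j$ is a multiple of $1/(dn)$ in $[-1/2,1/2]$. Hence $\sigma$, $r$ and the coefficients of $v_j$ have bit length polynomial in the input. This bound does not depend on the bit length of earlier weights, which is the purpose of rounding $\mu_j$.

Each update factor is a piecewise polynomial in $u$, with at most two breakpoints and degree at most four. After $t$ rounds, the unnormalized weight of $u$ is $\pi_j^0(u)$ times a piecewise polynomial with at most $2t+1$ pieces and degree at most $4t$. Its coefficients have polynomial bit length, because it is a product of $t$ such factors.

Every expectation and distribution function required by the algorithm is a ratio of sums of piecewise polynomials over the grid, with the atom at zero treated separately. The usual formulas for sums of integer powers evaluate these sums exactly, in time polynomial in $t$, $\log N$ and the coefficient lengths. Binary search finds each median with $O(\log(2N))$ evaluations.

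The same argument applies to the variant in Section 3. Its scale search stops once $\sigma\ge32R\|w\|_1/\lambda$, its parameter $k$ is an integer at most $s+2d$, and the scores in (2) have the same piecewise polynomial form.
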